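# Existence and Complexity of Rest Points in Coordinate-Clipped Linear Regression with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many locally private randomizers accept only vectors in a cube. The Harmony system therefore clips each coordinate of each user's gradient, and trains until the model stops moving. We ask whether there is any model at which it can stop. For ridge regression, this turns out to be a ham sandwich problem. With Harmony's regularization parameter $\lambda=10^{-4}$, we give three records for which no rest point exists, and on which training diverges almost surely from every start. On the other hand, the Borsuk–Ulam theorem yields a rest point for every dataset and all but finitely many $\lambda$. At $\lambda=10^{-4}$, it yields one whenever the features are binary fractions. Finding such a point is PPA-complete, so the task does not reduce to computing a Brouwer fixed point unless PPA = PPAD. For decimal features, deciding whether a rest point exists is NP-complete.

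## 1 Introduction

Local differential privacy (LDP) lets an organization train a model without seeing its users' records. In the Harmony system of Nguyên *et al.* [1], and in its successor [2], each user computes a gradient and sends an unbiased private encoding of it. The encoder requires an input in $[-1,1]^d$, so the user first clips every coordinate to $[-1,1]$. The aggregator averages the reports and takes a step.

Privacy noise averages out over many users, but the effect of clipping does not. Existing analyses mostly treat this effect as a bias in the final model [3, 4, 5]. For linear regression with *norm* clipping, that view is justified, because the algorithm minimizes a convex Huber-type objective [3]. Clipping coordinates separately, however, changes the direction of the gradient. It is then unclear whether there is a final model at all.

We call a model a *rest point* if the expected update vanishes there. The following table summarizes our results for ridge regression with $\lambda=10^{-4}$, the value used in the experiments of [1].

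| Features | Does a rest point exist? | Complexity |
|---|---|---|
| Binary fractions | Always (Theorem 2) | Finding one is PPA-complete (Theorem 3) |
| Decimal fractions | Not always, already for $d=3$ (Theorem 1) | Deciding is NP-complete (Theorem 4) |

Both hardness results hold for every fixed rational $\lambda>0$, even for an algorithm that sees all records in the clear. For comparison, approximate fixed points of gradient descent on smooth nonconvex functions over bounded domains lie in PPAD $\cap$ PLS [8], and those of gradient descent-ascent lie in PPAD [9]. The class PPA contains PPAD and is believed to be larger. To our knowledge, no gradient-based training rule was previously known to have PPA-complete rest points.

### 1.1 A Concrete Case

Suppose that the users are evenly divided among the feature vectors

$$(0.800125,\,-0.4,\,-0.4),\qquad(-0.4,\,0.800125,\,-0.4),\qquad(-0.4,\,-0.4,\,0.800125),$$

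all with label $1$, and let $\lambda=10^{-4}$. Each coefficient of the ridge solution is about $5/6$. Yet for every privacy budget, batch size and initial model, all three learned coefficients tend to $-\infty$ with probability one.

Section 2 fixes the model. Section 3 studies when rest points exist. Sections 4 and 5 treat the search and decision problems. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

| Notation | Meaning |
|---|---|
| $\operatorname{cl}_m(a)$ | $\max\{-m,\min\{m,a\}\}$, applied coordinatewise to vectors |
| $\operatorname{cl}$ | $\operatorname{cl}_1$ |
| $\operatorname{med}$ | median of three numbers |
| $e_j$, $\mathbf 1$ | $j$-th unit vector, all-ones vector |
| dyadic | rational, with a power of two as denominator |

A *dataset* is a list of $n$ records $(x_i,y_i)\in[-1,1]^d\times[-1,1]$, possibly with repetitions. The *residual* of record $i$ at a model $\beta$ is $r_i=x_i\cdot\beta-y_i$, and its loss is $r_i^2+\frac\lambda2\|\beta\|_2^2$, where $\lambda>0$. As in [1], users clip the gradient of this regularized loss. The sum of the clipped gradients is

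$$F(\beta)=\sum_{i=1}^n\operatorname{cl}\big(2r_ix_i+\lambda\beta\big).$$

**Definition 1.** A *rest point* is a vector $\beta\in\mathbb R^d$ with $F(\beta)=0$.

Suppose that the records of arriving users are independent uniform draws from the list. Harmony's reports are bounded and unbiased, so its mini-batch update is

$$\beta^{(k+1)}=\beta^{(k)}-k^{-1/2}\big(F(\beta^{(k)})/n+\xi_k\big),\tag{1}$$

where the $\xi_k$ are uniformly bounded martingale differences. We need nothing else about the privacy budget or the batch size.

For bounded predictable vectors $w_l$, the martingale $\sum_l l^{-1}w_l\cdot\xi_l$ converges. Kronecker's lemma then gives

$$\sum_{l\le k}l^{-1/2}\,w_l\cdot\xi_l=o(\sqrt k)\quad\text{almost surely}.\tag{2}$$

Summing (1) and dividing by $\sqrt k$ shows that, almost surely, the iterates can converge only to a rest point.

We use two known results on the class PPA [11].

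1. **Linear Borsuk–Ulam is in PPA [13].** The input is a circuit for a map $H:\mathbb R^{d+1}\to\mathbb R^d$, built from rational constants, addition, multiplication by constants, max and min. The task is to find $z$ with $\|z\|_1=1$ and $H(z)=H(-z)$.
2. **Necklace Splitting is PPA-complete [12].** The input is a string of beads in $q$ colors, with an even number of each color. The task is to make at most $q$ cuts between beads and divide the pieces between two thieves, so that each gets half of every color.

**Remark.** Equation (1) follows the update displayed in [1, Section 4.2], with the clipping and step sizes of Algorithm 4 there. Harmony can also apply a random projection to the features first. Theorem 2 applies to whatever features result. Our negative results concern training without this projection.

## 3 Establishing When Rest Points Exist

Section 3.1 shows that the usual fixed-point argument works in two dimensions and fails in three. Section 3.2 replaces it with a parity argument.

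### 3.1 Limits of the Fixed-Point Argument

**Two features.** Every unclipped gradient $g$ satisfies $\beta\cdot g\ge\lambda\|\beta\|_2^2-1/2$. On a large sphere, some coordinate therefore has $\operatorname{sign}(\beta_j)g_j\ge1$. If $d\le2$, this gives $\operatorname{sign}(\beta)\cdot\operatorname{cl}(g)\ge0$. Hence $F(\beta)$ is never a negative multiple of $\beta$ on that sphere, and Brouwer's theorem gives a rest point in the ball.

**Three features.** For $d=3$, two coordinates can outweigh the third. Let $0<\lambda\le4/25$ and $a=\frac45+\frac54\lambda$. The *runaway triple with label $y$* consists of three records with label $y$. Record $i$ has feature $a$ in position $i$ and $-2/5$ in the other two positions.

**Lemma 1.** *Consider a runaway triple with $|y|\le5/4$. If $\beta_1\ge\beta_2\ge\beta_3$, then*

$$2F_1(\beta)-F_3(\beta)\ge\tfrac85y-1.$$

*Moreover, the coordinates of $F(t\mathbf 1)$ are equal. For all sufficiently large $|t|$, uniformly in $y$, their value is $\frac85y+\operatorname{sign}(t)$.*

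*Proof.* Write $\beta=t\mathbf 1+v$ with $\sum_jv_j=0$, and put $c=a+2/5$. Then $r_i=\frac54\lambda t+cv_i-y$. Record $i$ contributes $C_{ij}$ to coordinate $j$, where

$$C_{jj}=\operatorname{cl}\big(\lambda(1+\tfrac52a)t+(2ac+\lambda)v_j-2ay\big),$$

$$C_{ij}=\operatorname{cl}\big(\tfrac45y-\tfrac45cv_i+\lambda v_j\big)\qquad(i\ne j).$$

The variable $t$ has cancelled from the second expression. Setting $v=0$ proves the claims about $F(t\mathbf 1)$.

If $v_1\ge v_2\ge v_3$, then $C_{11}\ge C_{33}$, $C_{21}\ge C_{23}$ and $C_{21}\ge C_{13}$. Also $C_{31}\ge\frac45y$, because $v_1\ge0\ge v_3$. Hence

$$2F_1-F_3=(2C_{11}-C_{33})+(2C_{21}-C_{23}-C_{13})+2C_{31}\ge-1+0+\tfrac85y.\qquad\square$$

**Theorem 1.** *For $0<\lambda\le4/25$, the runaway triple with label $1$ satisfies $\|F(\beta)\|_\infty\ge1/5$ for all $\beta$. From every initial model, the iterates (1) satisfy*

$$\max_j\beta^{(k)}_j\le-\big(\tfrac13-o(1)\big)\sqrt k\quad\text{almost surely}.$$

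*Proof.* The map $F$ commutes with permutations of the coordinates, so the first claim follows from Lemma 1. Since $F$ is Lipschitz, the same symmetry gives $|F_i-F_j|\le C|\beta_i-\beta_j|$ for a constant $C$. Define

$$\Psi(\beta)=\frac2s\log\sum_je^{s\beta_j}+\frac1s\log\sum_je^{-s\beta_j}\;\ge\;\max_j\beta_j.$$

Its gradient is $2\pi-\pi'$, for probability vectors with $\pi_j\propto e^{s\beta_j}$ and $\pi'_j\propto e^{-s\beta_j}$. For ordered $\beta$, the bound $ue^{-su}\le1/(es)$ shows that $\sum_j\pi_j(\beta_1-\beta_j)$ and $\sum_j\pi_j'(\beta_j-\beta_3)$ are at most $1/s$. Thus, for a large fixed $s$,

$$\nabla\Psi\cdot F\ge\tfrac35-3C/s\ge\tfrac12\quad\text{everywhere}.$$

The Hessian of $\Psi$ is bounded, so

$$\Psi(\beta^{(k+1)})\le\Psi(\beta^{(k)})-\tfrac16k^{-1/2}-k^{-1/2}\nabla\Psi(\beta^{(k)})\cdot\xi_k+O(1/k).$$

Summing and applying (2) proves the second claim. $\square$

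### 3.2 A Ham Sandwich Argument

Put $A_{ij}=2x_{ij}x_i+\lambda e_j\in\mathbb R^d$ and $b_{ij}=2x_{ij}y_i$, so that

$$F_j(\beta)=\sum_i\operatorname{cl}(A_{ij}\cdot\beta-b_{ij}).$$

If $\operatorname{cl}$ were the sign function, then $F_j(\beta)=0$ would say that the hyperplane orthogonal to $(\beta,-1)$ bisects the points $(A_{ij},b_{ij})_{i\le n}$. A rest point would bisect $d$ point sets at once. The ham sandwich theorem supplies such a hyperplane, but its normal might have last coordinate zero. The following condition rules this out.

**Definition 2.** A *selection* is a $d\times d$ matrix whose $j$-th row is $A_{i_jj}$, for some indices $i_1,\dots,i_d$. We call $\lambda$ *regular* for the dataset if every selection is nonsingular.

**Theorem 2.** *If $\lambda$ is regular, then a rest point exists. For every dataset, all but at most $dn^d$ values of $\lambda$ are regular. If the features are dyadic, then every rational $\lambda$ that is not dyadic is regular.*

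*Proof.* The determinant of each of the $n^d$ selections is a monic polynomial of degree $d$ in $\lambda$. For dyadic features its coefficients are dyadic, and hence so are its rational roots. This proves the last two claims.

Now let $\lambda$ be regular. For each $(i,j)$, specify which of $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$ contains $A_{ij}\cdot\beta-b_{ij}$. These choices cover $\mathbb R^d$ by finitely many closed polyhedra, which we call *cells*. The map $F$ is affine on each cell, so minimizing $\|F\|_\infty$ over a nonempty cell is a linear program whose optimum is attained. Choose $\omega\in(0,1)$ smaller than every positive optimum. Then any cell containing a point with $\|F\|_\infty\le\omega$ contains a rest point.

Choose $\sigma\in(0,1]$ such that $\|A\beta\|_\infty\ge\sigma\|\beta\|_1$ for all selections $A$ and all $\beta$. Put $\eta=\sigma/8$. With weights $w_1=1+\omega$ and $w_i=1$ for $i>1$, define

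$$H_j(\beta,t)=\sum_iw_i\operatorname{cl}_{\max\{|t|,\eta\}}(A_{ij}\cdot\beta-b_{ij}t).$$

The map $H$ is continuous and odd. By the Borsuk–Ulam theorem, it has a zero with $\|\beta\|_1+|t|=1$ and $t\ge0$.

Suppose that $t<\eta$. No signed sum of all the weights is zero, since none is an integer. So for each $j$, some $i_j$ satisfies $|A_{i_jj}\cdot\beta-b_{i_jj}t|<\eta$. As $|b_{ij}|\le2$, the corresponding selection has $\|A\beta\|_\infty\le3\sigma/8$. This contradicts $\|\beta\|_1>7/8$.

Therefore $t\ge\eta$. Dividing $H(\beta,t)=0$ by $t$ gives $\|F(\beta/t)\|_\infty\le\omega$, so a cell containing $\beta/t$ contains a rest point. $\square$

**Remark.** The guaranteed point may be very far away. Round the features in Section 1.1 to binary fractions with error at most $\gamma$. Theorem 2 then provides a rest point. But rounding changes $F$ by only $O(\gamma(1+\|\beta\|_\infty))$, so by Theorem 1 that point has norm $\Omega(1/\gamma)$ as $\gamma\to0$.

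## 4 Finding a Rest Point

This section shows that the parity argument captures the computational difficulty exactly.

**Theorem 3.** *Fix a rational $\lambda>0$.*

*(a) It is PPA-hard to find $\beta$ with $\|F(\beta)\|_\infty\le1/20$, even for datasets that have a rest point, dyadic features, and labels in $\{0,\pm1\}$.*

*(b) If $\lambda$ is not dyadic, then finding an exact rest point, given dyadic features and rational labels, is a total search problem and is PPA-complete.*

Since $F$ is a sum, the tolerance in (a) is $1/(20n)$ for the average gradient.

### 4.1 Basic Reductions

**Repeating features.** Repeating every feature $K$ times weakens the regularizer by a factor of $K$.

**Lemma 2.** *Let $\tilde F$ be the field of the dataset with repeated features and parameter $\lambda$. Let $F$ be the field of the original dataset with parameter $\lambda/K$. Given $\tilde\beta$, let $\beta_j$ be the sum of its coefficients on the copies of feature $j$. Then $\|F(\beta)\|_\infty\le\|\tilde F(\tilde\beta)\|_\infty$. Moreover, $\tilde F$ has a zero if and only if $F$ does.*

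*Proof.* The two models have the same residuals. The function $b\mapsto\sum_i\operatorname{cl}(2r_ix_{ij}+\lambda b)$ is nondecreasing. At the $K$ coefficients of feature $j$, its values are coordinates of $\tilde F(\tilde\beta)$. At their average $\beta_j/K$, its value is $F_j(\beta)$. This proves the inequality. Conversely, dividing each coordinate of a zero of $F$ equally among the copies gives a zero of $\tilde F$. $\square$

**Median systems.** Lemma 2 makes $\lambda$ only polynomially small. We therefore need a ham sandwich problem that stays hard at polynomial precision.

An instance of *Median System* consists of an integer $R$ in unary and $m-1$ triples of integer vectors in $[-R,R]^m$, where $m\ge2$. The task is to find $z\ne0$ such that every triple $(p,p',p'')$ satisfies

$$|\operatorname{med}(p\cdot z,\ p'\cdot z,\ p''\cdot z)|\le\|z\|_\infty/R.$$

**Lemma 3.** *Median System is PPA-hard.*

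*Proof.* Take a necklace with $B\ge2$ beads and $q\le B/2$ colors. Put $Q=8B^3$, $R=20B^4$ and $\eta=1/R$. We use variables $w_j$, $a_{ij}$ and $c_{jb}$, for $0\le i,j\le q$ and $0\le b\le B$, with equations

$$a_{ij}=\operatorname{med}(w_i,-w_i,Qw_j),$$

$$c_{jb}=\operatorname{med}\Big(0,\ w_j,\ \sum_i\big(\tfrac bB-1_{\{i<j\}}\big)a_{ij}\Big),$$

$$\sum_{b\text{ of color }l}\ \sum_j(c_{jb}-c_{j,b-1})=0\qquad(1\le l\le q).$$

There is one more variable than there are equations. Each equation says that a median of three linear forms vanishes: in the first two types, subtract the left side from each argument, and in the last, repeat one form three times. Multiplying the second type by $B$ makes all coefficients integers in $[-R,R]$.

Take a solution with $\|z\|_\infty=1$, so that each displayed equation holds within $\eta$. Since $|a_{ij}|\le|w_i|+\eta$ and $|c_{jb}|\le|w_j|+\eta$, we have $S=\sum_j|w_j|\ge1/2$.

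Scale the necklace to length $S$ and cut it into consecutive pieces of lengths $|w_0|,\dots,|w_q|$. Give piece $j$ to thief $\sigma_j=\operatorname{sign}(w_j)$. The signed length of piece $j$ within the first $b$ beads is

$$c^*_{jb}=\operatorname{med}\Big(0,\ w_j,\ \sum_i\big(\tfrac bB-1_{\{i<j\}}\big)\sigma_j|w_i|\Big).$$

If $Q|w_j|\ge S$, then each $a_{ij}$ is within $\eta$ of $\sigma_j|w_i|$, so $|c_{jb}-c^*_{jb}|\le(q+2)\eta$. Otherwise, both medians lie between $0$ and $w_j$, so $|c_{jb}-c^*_{jb}|\le\eta+S/Q$. Measured in beads, the two shares of any color thus differ by at most

$$\frac BS\Big[\eta+2B(q+1)\big((q+2)\eta+S/Q\big)\Big]\le2B\eta+8B^4\eta+\frac{2B^3}Q<1.$$

We finish with the standard rounding [14]. Delete empty pieces and merge neighboring pieces with the same owner. While two cuts lie inside beads of one color, slide them so as to preserve the shares. Stop when one reaches a bead boundary or meets another cut; two cuts that meet cancel. Each round reduces the number of cuts inside beads, so eventually each color has at most one such cut. Each share is less than $1/2$ away from its integer target, so moving that cut to the nearer end of its bead makes the split exact. $\square$

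### 4.2 Encoding a Median System as a Dataset

A record with a large residual contributes $\operatorname{sign}(r_i)\operatorname{sign}(x_i)$ to $F$. If groups of records have linearly independent sign patterns, then each group must be bisected separately. We use a matrix of rank two whose sign pattern has full rank. Small perturbations of its rows can then carry an arbitrary median system.

Two obstacles remain. First, few records may have small residuals. The following lemma, proved in the appendix, ensures this when the model is large.

**Lemma 4.** *In time polynomial in $N$, one can construct a multiset $G\subset[-1,1]^N$ of dyadic vectors and a number $\rho\in[N^{-O(1)},1]$ with the following property. For every $\theta\ne0$ and $c\in\mathbb R$, at most a $1/(24N)$ fraction of the $g\in G$ satisfy $|g\cdot\theta-c|\le\rho\|\theta\|_\infty$.*

Second, small models must be excluded. For this we use a short chain of records that amplifies a label by a factor of four at each link.

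**Parameters.** Given a median system, put $N=m+2$ and take $G$ and $\rho$ from Lemma 4. Let $L=|G|$. Choose powers of two $D,\delta,\zeta,\kappa$, each within a factor of two of its bound, and define $M,U,J$ as follows:

$$D\ge N,\qquad\delta\le\frac1{8DR},\qquad\zeta\le\frac{\delta}{4N^4R},\qquad M=\frac{4D}{\rho\zeta},$$

$$\kappa\le\frac1{720N^2LM},\qquad U=\frac{2NM}\kappa,\qquad J=\lceil\log_4(5U)\rceil.$$

Since $J=O(\log(NRL))$, we may assume $L\ge4J+4$ by first repeating $G$ polynomially many times. All parameters and their reciprocals are polynomially bounded.

**Records.** The model is $\beta=(\theta,u_0,\dots,u_J)$ with $\theta\in\mathbb R^N$. Let $z$ consist of the first $m$ coordinates of $\theta$. Unmentioned features are zero. For $1\le j,k\le N$, put

$$s^j_k=(j-k+\tfrac12)/D.$$

For $p\in[-R,R]^m$, the *cluster* $(j,p)$ consists of $L$ records with label $0$ and $\theta$-features

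$$s^j+\delta(p,0,0)+\zeta g\qquad(g\in G).$$

These features have magnitude between $1/(4D)$ and $1$. They are positive for $k\le j$ and negative for $k>j$. The dataset consists of the following parts.

1. Groups $j=1,2$ each contain three copies of the cluster $(j,0)$.
2. Groups $j=3,\dots,N-1$ each encode one triple $(p,p',p'')$, through the clusters $(j,p)$, $(j,p')$ and $(j,p'')$.
3. Group $N$ contains $3N$ copies of the cluster $(N,0)$. Its records also have feature $\kappa$ at $u_J$.
4. For $1\le l\le J$, *link $l$* consists of two records with labels $1$ and $-1$. Both have feature $1$ at $u_{l-1}$ and $-1/4$ at $u_l$.
5. One *anchor* record has feature $1$ at $u_0$ and label $1$.

Let $n$ be the number of records. In the next two lemmas, assume that

$$0<\lambda\le\frac1{40nU}\qquad\text{and}\qquad\|F(\beta)\|_\infty\le\frac1{20}.$$

In particular, $\lambda\le1/M$. Write $T=\|\theta\|_\infty$.

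**Lemma 5.** *We have $T\ge M$.*

*Proof.* Suppose that $T<M$. If $|u_J|>U$, then all residuals in group $N$ have the same sign and magnitude above $NM$. Since $NM/(2D)\ge2\ge1+\lambda T$, these $3NL$ records contribute the same value $\pm1$ to coordinate $\theta_1$. There are at most $3NL-2L$ other records, a contradiction. Hence $|u_J|\le U$, and the residuals in group $N$ have magnitude at most $3NM$.

Consider a coordinate $u_l$ with $|u_l|\le U$. Apart from the links and the anchor that involve $u_l$, all records together contribute to it at most

$$n\lambda U+3NL\cdot6\kappa NM\le1/20\tag{3}$$

in absolute value. Put $v_l=u_{l-1}-u_l/4$. Link $l$ contributes $f(\lambda u_l-v_l/2)$ to coordinate $u_l$, and $h(2v_l+\lambda u_{l-1})$ to coordinate $u_{l-1}$, where

$$f(a)=\operatorname{cl}(a+\tfrac12)+\operatorname{cl}(a-\tfrac12),\qquad h(a)=\operatorname{cl}(a+2)+\operatorname{cl}(a-2).$$

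The function $f$ is nondecreasing and equals $2a$ on $[-\frac12,\frac12]$. The function $h$ vanishes on $[-1,1]$.

We argue downward from $l=J$. Suppose that $|u_l|\le U$ and that link $l+1$, if present, contributes zero to coordinate $u_l$. By (3), $|f(\lambda u_l-v_l/2)|\le1/10$. Therefore $|v_l|\le1/10+2\lambda U\le1/5$. It follows that

$$|u_{l-1}|\le|u_l|/4+1/5\le U\qquad\text{and}\qquad|2v_l+\lambda u_{l-1}|\le1.$$

So link $l$ contributes zero to coordinate $u_{l-1}$, and the induction continues.

At the end, $|u_0|\le4^{-J}U+4/15\le7/15$. The anchor then contributes $-1$ to coordinate $u_0$, and link $1$ contributes zero. Together with (3), this contradicts $\|F\|_\infty\le1/20$. $\square$

**Lemma 6.** *The vector $z$ solves the median system.*

*Proof.* Call a record of a cluster *decided* if $|r_i|>\rho\zeta T$. For such a record and every $k\le N$, Lemma 5 gives

$$|2r_ix_{ik}|>2T/M\ge1+\lambda T.$$

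Its contribution to coordinate $\theta_k$ is therefore $\operatorname{sign}(r_i)\operatorname{sign}(x_{ik})$.

Within a cluster, the residuals have the form $c+\zeta g\cdot\theta$ with a common $c$. There are fewer than $6N$ clusters, so Lemma 4 leaves fewer than $L/4$ undecided records.

Let $h_j$ be the sum of $\operatorname{sign}(r_i)$ over group $j$. Accounting for the undecided records, the $2J+1$ link and anchor records, and the tolerance, we obtain

$$\Big|\sum_{j\ge k}h_j-\sum_{j<k}h_j\Big|<\frac L2+2J+2\le L\qquad(1\le k\le N).$$

Subtracting the expressions for consecutive $k$ gives $|h_j|<L$ for $j\le N-1$.

Let $\mu_j$ be the median of the three values $p\cdot z$ in group $j$. Since $|g\cdot\theta|\le NT$, we must have

$$|s^j\cdot\theta+\delta\mu_j|\le\zeta NT\qquad(j\le N-1).\tag{4}$$

Otherwise two entire clusters would have residuals of one sign, giving $|h_j|\ge L$.

Now $\mu_1=\mu_2=0$ and $s^j=(2-j)s^1+(j-1)s^2$. Thus (4) gives $|s^j\cdot\theta|\le(2N-3)\zeta NT$ for all $j\le N$, and hence

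$$|\mu_j|\le2N^2\zeta T/\delta.\tag{5}$$

It remains to compare $T$ with $\|z\|_\infty$. The vectors

$$\tfrac D2(s^{N-1}+s^N)=(N-k)_{k\le N},\qquad\tfrac D2(s^{N-2}+s^{N-1})=(N-1-k)_{k\le N}$$

end in $(1,0)$ and $(0,-1)$, respectively. Their inner products with $\theta$ have magnitude at most $2DN^2\zeta T\le T/2$. So $|\theta_{N-1}|$ and $|\theta_N|$ are at most $N^2\|z\|_\infty+T/2$, which implies $T\le2N^2\|z\|_\infty$. Therefore $z\ne0$, and (5) gives $|\mu_j|\le\|z\|_\infty/R$. $\square$

*Proof of Theorem 3.* For (a), build the dataset above from the system of Lemma 3. Choose a polynomially bounded power $K$ of $3$ such that $\lambda/K$ is at most $1/(40nU)$ and is not dyadic. Repeat every feature $K$ times. By Theorem 2 and Lemma 2, the resulting dataset has a rest point. By Lemmas 2 and 6, every point with $\|F\|_\infty\le1/20$ yields a solution of the median system.

For (b), totality is Theorem 2 and hardness is (a). For membership, we follow the proof of Theorem 2. Cramer's rule and the standard size bound for optima of linear programs allow $\omega=\sigma=2^{-P}$, where $P$ is a fixed polynomial in the input length. The map $H$ is then an instance of Linear Borsuk–Ulam. Since $H$ is odd, any solution $(\beta,t)$ is a zero of $H$. One linear program, over a cell containing $\beta/t$, gives an exact rest point. $\square$

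## 5 Deciding Whether a Rest Point Exists

Regularity is sufficient for existence. We now show that no efficient test is both necessary and sufficient, unless P = NP.

**Theorem 4.** *For every fixed rational $\lambda>0$, deciding whether a rational dataset has a rest point is NP-complete. For $\lambda=10^{-4}$, this holds even when all features are terminating decimals.*

*Proof.* For membership in NP, guess a cell and solve a linear program. For hardness, take a graph on $q$ vertices and an integer $1\le k\le q$. We build a dataset that has a rest point exactly when the graph has an independent set of size $k$.

The number $n$ of records will be polynomial in $q$ and independent of $\lambda$. By Lemma 2, with $K$ a power of two, we may assume $\lambda\le\min\{1/n,4/25\}$. This step keeps a decimal $\lambda$ decimal, and then all features below are decimal.

**Construction.** Put

$$\omega=\frac1{16q},\quad\eta=\frac1{20q^2},\quad A=\frac{16}{\omega\eta},\quad A'=\frac{2qA+3}{\omega\eta},\quad n_0=2q(A+A'),\quad W=2n_0+2.$$

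The model has coordinates $\beta_1,\beta_2,\beta_3$, and a coordinate $u_v=\omega p_v$ for each vertex $v$. Unmentioned features are zero. The records are as follows.

1. For each $v$, there are $A$ *vertex pairs*. Both records of a pair have feature $1/4$ at $u_v$ and $1$ at $u_w$ for every neighbor $w\sim v$. Their labels are $1$ and $-1+\omega/2$.
2. For each $v$, there are $A'$ *wall pairs*. Both records have feature $1$ at $u_v$. Their labels are $-1/2$ and $1/2+2\omega$.
3. One runaway triple on $\beta_1,\beta_2,\beta_3$ has label $1$, and its records also have feature $1$ at every $u_v$.
4. Another $W$ runaway triples on $\beta_1,\beta_2,\beta_3$ have the label $y_*\in[0,1]$ defined by
$$\tfrac85\big(Wy_*+1-(k-\tfrac12)\omega\big)=W+1+n_0.$$

**The vertex coordinates.** Without the term $\lambda u_v$, a wall pair contributes a nondecreasing function of $p_v$. This function vanishes on $[0,2]$, and equals $-2\eta\omega$ at $-\eta$ and $2\eta\omega$ at $2+\eta$. At most $2qA+3$ records other than the walls have a nonzero feature at $u_v$. Including $\lambda u_v$ can move a contribution only in the direction of the sign of $u_v$. Hence, whatever the other coordinates are,

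$$F_v<0\ \text{ if }p_v\le-\eta,\qquad F_v>0\ \text{ if }p_v\ge2+\eta.\tag{6}$$

We may thus restrict to $p\in[-\eta,2+\eta]^q$, where $\|u\|_1\le3/16$. There, ignoring $\lambda$, a vertex pair for $v$ contributes $\frac\omega4(p_v+4\sum_{w\sim v}p_w-1)$ to coordinate $u_v$. On each neighbor, its contributions are $1$ and $-1$, which cancel. The regularizer changes $F_v$ by at most $n\lambda\le1$, and the triple in item 3 contributes at most $3$ in absolute value. Therefore

$$\frac4{A\omega}F_v=p_v+4\sum_{w\sim v}p_w-1+\phi(p_v)+E_v,\qquad|E_v|\le\eta,\tag{7}$$

where $\phi$ is nondecreasing and vanishes on $[0,2]$.

**The runaway coordinates.** On these coordinates, the triple in item 3 acts as a runaway triple with label $1-\sum_vu_v\in[0,5/4]$. By symmetry, assume $\beta_1\ge\beta_2\ge\beta_3$. Each of the $n_0$ vertex and wall records contributes $2\operatorname{cl}(\lambda\beta_1)-\operatorname{cl}(\lambda\beta_3)\ge-1$ to $2F_1-F_3$. Lemma 1 and the choice of $y_*$ give

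$$2F_1-F_3\ge\tfrac85\,\omega\Big(k-\tfrac12-\sum_vp_v\Big).\tag{8}$$

On the line $\beta_1=\beta_2=\beta_3=t$, we have $F_1=F_2=F_3$. For a large $t_0$, this common value is positive at $t=t_0$, and equals the right side of (8) at $t=-t_0$.

**From a rest point to an independent set.** At a rest point, let $p^+$ be the positive part of $p$. By (8), $\sum_vp_v^+\ge k-1/2$. By (7), every $v$ with $p_v>0$ satisfies

$$p^+_v+\sum_{w\sim v}p^+_w\le1+5q\eta=1+\frac1{4q}.$$

Let $\alpha$ be the independence number. The Motzkin–Straus inequality [15] states that, for any nonnegative vector $p^+$,

$$\Big(\sum_vp_v^+\Big)^2\le\alpha\sum_vp_v^+\Big(p_v^++\sum_{w\sim v}p_w^+\Big).$$

Hence $\alpha\ge(k-\frac12)/(1+\frac1{4q})>k-1$.

**From an independent set to a rest point.** Let $I$ be a maximal independent set with $|I|\ge k$. Set $\beta_1=\beta_2=\beta_3=t$, and consider the box

$$|t|\le t_0,\qquad|p_v-1|\le6q\eta\ \ (v\in I),\qquad|p_v|\le\eta\ \ (v\notin I).$$

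We check that each coordinate of $F$ is negative on the corresponding lower face and positive on the upper face.

- For $v\in I$, all neighbors lie outside $I$. Both signs follow from (7), since $6q\eta>4q\eta+\eta$.
- For $v\notin I$, the lower face is covered by (6). On the upper face, some neighbor has $p_w\ge0.7$, so (7) is positive.
- For $t$, we have $\sum_vp_v\ge k-0.3$ throughout the box. So the right side of (8) is negative, which gives the required sign at $-t_0$.

The Poincaré–Miranda theorem now gives a rest point in the box. $\square$

## 6 Related Work

The learning rule studied here comes from Nguyên *et al.* [1]; see also Wang *et al.* [2]. Chen *et al.* [4] and Koloskova *et al.* [5] analyze the bias of norm clipping. Song *et al.* [3] show that norm clipping preserves a convex objective for generalized linear models, and that outside this class it can produce fields that are not gradients. In adaptive filtering, updates that use the signs of the features have long been known to be unstable on some inputs [6, 7], even with leakage [7]. Theorem 1 is related to these examples, but it excludes every approximate rest point, whether stable or not.

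Fearnley *et al.* [8] determine the complexity of fixed points of gradient descent. PPAD-hardness is known for constrained min-max optimization [9] and for performative prediction [10]. In those settings, solutions exist by a fixed-point argument on a compact convex domain. Harmony does not constrain its model, and our reduction relies on the behavior of clipping far from the origin.

Filos-Ratsikas and Goldberg [12] prove that Necklace Splitting and Discrete Ham Sandwich are PPA-complete. The reduction between the two uses the moment curve, which does not provide the polynomial precision needed here. Lemma 3 instead implements the classical encoding of cuts by signed lengths [14] with median equations. The proof of Theorem 2 adapts the usual derivation of the ham sandwich theorem from Borsuk–Ulam. The use of complementarity conditions to express independence numbers, as in Section 5, appears in [16].

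## 7 Conclusion

Coordinate clipping turns ridge regression into a problem whose solution may not exist. Deciding existence is NP-complete, and where the arithmetic condition of Theorem 2 guarantees a solution, finding one is PPA-complete. These are worst-case results, and they do not predict failure on any particular real dataset.

The difficulty can be removed at no cost in privacy or communication. Each user can encode $g/\max\{1,\|g\|_\infty\}$, where $g=2r_ix_i$, and the aggregator can add $\lambda\beta$ afterwards. For $x_i\ne0$, the encoded vector equals $\operatorname{cl}_{1/\|x_i\|_\infty}(2r_i)\,x_i$. As observed in [3] for the Euclidean norm, this is the gradient of a Huber loss. The rest point is then unique and is the solution of a convex quadratic program. We leave open the corresponding questions for coordinate-clipped logistic regression and SVM classification.

## Appendix

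*Proof of Lemma 4.* Let $V\subset\{\pm1\}^N$ be an explicit four-wise independent multiset whose size is a power of four and is polynomial in $N$ [17]. Identify $V$ with the vertices of an explicit constant-degree expander [18]. Let $G$ contain the vector

$$g=\sum_{l=1}^{\ell}\sigma_l\,32^{-l}v_l$$

for every walk $v_1,\dots,v_\ell$ and every choice of signs $\sigma_l$. These vectors are dyadic and lie in $[-1,1]^N$. Put $\rho=32^{-\ell}/4$.

Since $\|\theta\|_\infty\le\|\theta\|_2$, it suffices to bound the fraction of $g$ with $|g\cdot\theta-c|\le\rho$ when $\|\theta\|_2=1$. For uniform $v\in V$, we have $\mathbb E(v\cdot\theta)^2=1$ and $\mathbb E(v\cdot\theta)^4\le3$. Call $v$ *good* if $1/2\le|v\cdot\theta|\le4$. By the Paley–Zygmund and Markov inequalities, at least a fraction $3/16-1/16=1/8$ of $V$ is good. By the expander Chernoff bound [19], a uniform walk has fewer than $\ell/16$ good steps with probability at most $2e^{-c_0\ell}$, for an absolute constant $c_0>0$.

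Fix a walk with at least $\ell/16$ good steps, and fix the signs at its other steps. Take two sign choices for the good steps that first differ at step $l$. Their values of $g\cdot\theta$ differ by at least

$$32^{-l}-8\sum_{l'>l}32^{-l'}\ge\tfrac{23}{31}\,32^{-l}>2\rho.$$

So at most one choice satisfies $|g\cdot\theta-c|\le\rho$. The required fraction is therefore at most $2e^{-c_0\ell}+2^{-\ell/16}$, which is below $1/(24N)$ for some $\ell=O(\log N)$. Both $|G|=|V|\,2^{O(\ell)}$ and $1/\rho$ are then polynomial in $N$. $\square$
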